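# $p$-Values Are Not Sufficient for False Discovery Rate Control with Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Private multiple testing procedures such as DP-AdaPT (Xia and Cai, 2023) see the data only through $p$-values, and their noise grows like the square root of the number of selected hypotheses. We determine how far they can be improved under $\mu$-Gaussian differential privacy. Consider one-sided tests on $n$ bounded means from $N$ records, with $s\ll n$ non-nulls. We show that privacy limits the number of discoveries to $(1+o(1))\mu^2N^2/\{2\log(n/s)\}$. We construct a procedure that attains this limit, including the constant, once the standardized signals are of larger order than $\sqrt{\log n}$. With signals of order $\sqrt{\log n}$ it still makes nearly $N^2$ discoveries, while every procedure based on $p$-values is limited to about $N$. The gap occurs in a model where the $p$-values are independent and form a sufficient statistic. The procedure controls the false discovery rate under arbitrary dependence among the tests, and a version of it runs in expected polynomial time when $n\le N^2$.

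*Key words and phrases: Gaussian differential privacy; false discovery rate; minimax risk; sufficiency.*

## 1 Introduction

### 1.1 Differential privacy

A list of discoveries can reveal information about the participants of a study. Differential privacy (Dwork et al., 2006) limits this by requiring that no single record has much influence on the output. Its Gaussian version, $\mu$-GDP (Dong et al., 2022), is widely used in multiple testing because it composes exactly.

GDP also constrains datasets that are far apart. Any two datasets of $N$ records are joined by $N$ replacements, so the output can carry at most about $\mu^2N^2/2$ nats of information (Bun and Steinke, 2016). We ask whether a multiple testing procedure can use all of this allowance when each signal is only just detectable.

### 1.2 False Discovery Rate Control

Let $S$ be the set of non-null hypotheses and $\widehat S$ the rejected set. The false discovery rate (Benjamini and Hochberg, 1995) and the false negative rate are
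$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S|}{|\widehat S|\vee1},\qquad \mathrm{FNR}=\mathbb E\frac{|S\setminus\widehat S|}{|S|}.$$
Most procedures, including AdaPT (Lei and Fithian, 2018), begin by reducing the data to one $p$-value per hypothesis. Without privacy, nothing is lost if the $p$-values are sufficient: one can resample the records given the $p$-values and run any other procedure on the result. This argument preserves error rates, but it need not preserve privacy.

### 1.3 Related Work and Contributions

Dwork et al. (2021) introduced private FDR control by peeling, which selects $m$ hypotheses one at a time and perturbs their $p$-values. Xia and Cai (2023) obtained finite-sample FDR control through mirror peeling, and Wang et al. (2025) treated super-uniform nulls. Kuang et al. (2026) pointed out a gap in the privacy analysis of the Gaussian selection step in those two papers, and gave a GDP peeling procedure for $e$-values. All of these methods add noise proportional to $\sqrt m$.

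The closest result on optimality is due to Cai et al. (2025). Their GDP knockoff procedure has full power for effects of order $\sqrt{\log n/N}+\sqrt s\log n/(\mu N)$. Their lower bound, proved in a linear model, has no polynomial dependence on $s$, which leaves the role of the $\sqrt s$ term unsettled. Steinke and Ullman (2017) proved that a term of this kind is needed for selection when the means are spread continuously across the selection threshold. Their bound does not cover separated nulls and non-nulls.

We settle the question for the bounded-mean tests in Example 1 of Xia and Cai (2023).

1. The $\sqrt s$ term is necessary, up to logarithms, for every procedure that uses only per-hypothesis statistics (Theorem 1).
2. A procedure that reads the records avoids this term until $s\log(n/s)$ is of order $N^2$. We find the asymptotic minimax risk with its exact constant (Theorems 3–5).
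3. For $n\le N^2$, the term can be avoided in expected polynomial time (Theorem 6).

The lower bounds are packing arguments in the style of Hardt and Talwar (2010) and Bun and Steinke (2016). The main contribution is the construction. It releases a stable rejection set, as propose-test-release does (Dwork and Lei, 2009; Thakurta and Smith, 2013; Gu and Cai, 2026). Those methods allow privacy to fail with probability $\delta$ and do not satisfy GDP. Our replacement is an exponential mechanism (McSherry and Talwar, 2007) whose penalty is first linear, then quadratic, then constant.

The scores draw on the inverse sensitivity mechanism (Asi and Duchi, 2020), its deletion-based form (Fang et al., 2022), and the reductions from robustness to pure and approximate privacy (Asi et al., 2023; Hopkins et al., 2023). Under pure privacy, Georgiev and Hopkins (2022) studied related gains in sparse mean estimation.

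Section 2 gives the setting and Section 3 the results. Section 4 works out an example, and Section 5 discusses limitations. Proofs of the theorems are in the appendix.

## 2 Preliminaries

### 2.1 Gaussian Differential Privacy

A dataset $D=(X_1,\dots,X_N)$ consists of records $X_j\in[-1,1]^n$, viewed as the rows of a matrix. Two datasets are neighbors if they differ in one record. The sensitivity of a real statistic is its largest change between neighbors. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $g_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$.

**Definition 1.** A mechanism $\mathcal M$ is $\mu$-GDP if, for all neighbors $D,D'$ and all events $E$,
$$\mathbb P\{\mathcal M(D')\in E\}\le g_\mu\big(\mathbb P\{\mathcal M(D)\in E\}\big).\tag{1}$$

The function $g_\mu$ is increasing and concave. Hence (1) extends to randomized tests and agrees with the usual definition.

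**Lemma 1** (Dong et al., 2022).

1. Adding $\mathcal N(0,\Delta^2/\mu^2)$ noise to a statistic of sensitivity $\Delta$ is $\mu$-GDP.
2. An adaptive composition of $\mu_k$-GDP mechanisms is $(\sum_k\mu_k^2)^{1/2}$-GDP, and post-processing preserves GDP.
3. If $D$ and $D'$ differ in at most $t$ records, a $\mu$-GDP mechanism satisfies (1) with $g_{\mu t}$ in place of $g_\mu$.

### 2.2 The Testing Problem

The records are i.i.d. with mean $\theta$, and we test $H_i:\theta_i\le0$ for $i\in[n]$. Write $\bar x_i=\bar x_i(D)$ for the mean of column $i$. Up to a change of sign, the $p$-value of Xia and Cai (2023) is $p_i=\Phi(-\sqrt N\bar x_i)$.

In the *sign model*, all entries are independent and take values $\pm1$. The $p$-values are then independent and sufficient for $\theta$. For $0<b\le1$, let $\Theta(s,b)$ contain the $\theta$ with $s$ coordinates at least $b$ and all others at most $0$. In this model we define
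$$\mathrm{Risk}(\mathcal M)=\sup_{\theta\in\Theta(s,b)}(\mathrm{FDR}+\mathrm{FNR}).$$

**Definition 2.** A procedure is *marginal* if its output distribution is unchanged when each column of $D$ is permuted separately.

Any procedure that sees the data only through a symmetric statistic of each column is marginal, even if it also uses public side information. This covers DP-AdaPT and the other $p$-value and $e$-value procedures above, with any choice of noise.

Limits are taken as $N\to\infty$, with $\mu>0$ and $\alpha\in(0,1)$ fixed. "For large $N$" refers to a threshold that depends on the parameter sequences, but not on the data or their distribution.

## 3 Methodology

### 3.1 Limits on the Number of Discoveries

**Theorem 1.** *Suppose $n/s\to\infty$ and $\mathcal M$ is $\mu$-GDP. Then*
$$\mathrm{Risk}(\mathcal M)\ge1-\frac{\mu^2N^2}{2s\log(n/s)}-o(1).$$
*If in addition $\mathcal M$ is marginal and $bN/\log n\to\infty$, then*
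$$\mathrm{Risk}(\mathcal M)\ge1-\frac{b^2\mu^2N^2}{2s\log(n/s)}-o(1).$$

The bounds differ by the factor $b^2$, which is of order $\log n/N$ for barely detectable signals. The reason is that $bN$ altered records can produce the $p$-values of any signal set, and a marginal procedure cannot tell such data from real signal. A better procedure must therefore abstain when a few records are responsible for many discoveries.

### 3.2 Private Release of a Stable Output

Let $\mathcal Y$ be a finite set of outputs with scores $d_y(D)\ge0$, where small scores are better. Add a symbol $\perp$ for abstention. For $\epsilon,\kappa,T,L>0$, put $d_\perp=T/2$ and
$$\psi(t)=\epsilon\min(t,T)+\frac\kappa2\big[\min\{(t-T)_+,L\}\big]^2.$$
Consider the mechanism
$$\mathbb P\{\mathcal M(D)=y\}\ \propto\ W(y):=e^{-\psi(d_y(D))},\qquad y\in\mathcal Y\cup\{\perp\}.\tag{2}$$

**Theorem 2.** *For $0<\kappa<\mu^2$, there are $\epsilon>0$, $h\in(0,\kappa/4]$ and $T_0>0$, depending only on $(\mu,\kappa)$, with the following property. Let $T\ge T_0$ and $L>0$. Suppose every $d_y$ has sensitivity at most $1$ and, for every $D$,*
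$$\#\{y\in\mathcal Y:d_y(D)\le T+1+x\}\le e^{hx^2},\qquad0\le x\le L.\tag{3}$$
*Then (2) is $\mu$-GDP.*

Group privacy allows the probability of an output to fall by a factor of about $e^{-\mu^2L^2/2}$ over $L$ replacements. Since $\kappa$ may be close to $\mu^2$, mechanism (2) achieves nearly this exponent. It can thus single out one output among nearly $e^{\mu^2L^2/2}$.

### 3.3 The Peel-and-Release Algorithm

Fix $\rho\in(0,1)$ and $0<c<\rho^2\mu^2/2$. Choose $\kappa,\mu_1,\mu_2>0$ with
$$2c/\rho^2<\kappa<\mu_2^2,\qquad\mu_1^2+\mu_2^2=\mu^2,$$
and take $\epsilon,h$ from Theorem 2 applied to $(\mu_2,\kappa)$. The algorithm uses a threshold $\tau$, a margin $w$ and a size limit $m\in[n]$. In Sections 3.3–3.5 it is always run under the conditions
$$n\to\infty,\qquad w\to0,\qquad Nw^2\ge\frac{6\rho}{1-\rho}\log n,\qquad m\log\frac{en}m\le cN^2.\tag{4}$$
No noise level depends on $m$, so the largest admissible $m$ can always be used. Set
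$$u=\frac{Nw}{200},\qquad T=\frac u3,\qquad L=\rho N-25u,\qquad\gamma=\frac h{6000\log(n+1)},$$
$$\epsilon_0=\frac{6\log n}{Nw},\qquad K=\min\Big\{n,\Big\lfloor\frac{\mu_1^2}{10\epsilon_0^2}\Big\rfloor\Big\}.$$
By (4), $u=o(N)$ and $u^2/N\to\infty$.

For a set of columns $\mathcal C\subseteq[n]$, let $R(D)=\{i\in\mathcal C:\bar x_i(D)>\tau\}$ and $\mathcal Y=\{y\subseteq\mathcal C:|y|\le m\}$. Put $\sigma_i^y=1$ if $i\in y$ and $\sigma_i^y=-1$ otherwise. The *margin score*
$$e_y(D)=\frac N2\max_{i\in\mathcal C}\{w-\sigma_i^y(\bar x_i-\tau)\}_+$$
depends only on the $p$-values. An empty maximum is taken to be zero.

The second score reads the records. Let $D_{-J}$ be $D$ without the records in $J$. Call $J\subseteq[N]$ a *witness* for $y$ if
$$|y\,\triangle\,R(D_{-J'})|\le\gamma|J'|^2\quad\text{for all }J'\supseteq J\text{ with }|J'|\le\rho N.\tag{5}$$
The *deletion score* $r_y(D)$ is the smallest size of a witness. It is finite, since (5) is vacuous when $|J|>\rho N$. Finally, let
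$$d_y(D)=\max\{e_y(D),\ r_y(D)-24u,\ f(D)\},\tag{6}$$
where $f\ge0$ has sensitivity at most $1$. We take $f=0$ until Section 3.5.

> **Algorithm 1** (Peel-and-Release)
>
> 1. Start with $\mathcal C=[n]$ and repeat the following $K$ times.
>    - Draw $i\in\mathcal C$ with probability proportional to $\exp(-\epsilon_0N|\bar x_i-\tau|/2)$, and remove it from $\mathcal C$.
>    - Reject $H_i$ if $\bar x_i+Z_i>\tau$, where $Z_i\sim\mathcal N(0,4/(N\epsilon_0)^2)$ is drawn independently.
> 2. On the remaining columns $\mathcal C$, draw $y$ from (2) with the scores (6).
> 3. If $y\ne\perp$, reject $H_i$ for every $i\in y$.

DP-AdaPT peels the most extreme $p$-values and pays for every discovery. Step 1 peels those closest to the threshold, and Step 2 releases all other decisions at once.

**Lemma 2.** *For large $N$, every $\mathcal C$ and every $f$ as above, the following hold on all datasets.*

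1. *The scores (6) have sensitivity at most $1$ and satisfy (3).*
2. *If $y\in\mathcal Y$ has $e_y\le u$, then $y=R(D)$ and $|\bar x_i-\tau|\ge0.99w$ for all $i\in\mathcal C$.*
3. *The outputs with $d_y>u$ have total weight at most $5^{-N}W(\perp)$.*

**Theorem 3.** *For large $N$, Algorithm 1 is $\mu$-GDP.*

### 3.4 FDR Control and Power

**Theorem 4.** *Let the records be i.i.d. in $[-1,1]^n$.*

1. *Suppose $\tau\ge w+\sqrt{2\log(2n/\alpha)/N}$. For large $N$, the probability that Algorithm 1 makes any false rejection is at most $\alpha$, whatever the dependence among columns. In particular, $\mathrm{FDR}\le\alpha$.*
2. *Suppose the columns are independent. With probability $1-o(1)$, uniformly over their distributions, the following implication holds. If at most $m$ of the $\bar x_i$ exceed $\tau$, and at most $K$ satisfy $|\bar x_i-\tau|<2w$, then*
$$\{i:\bar x_i\ge\tau+w\}\subseteq\widehat S\subseteq\{i:\bar x_i>\tau-w\}.$$

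For small $\rho$, the margin $w$ can be an arbitrarily small fraction of the Bonferroni threshold. For $\rho$ near $1$, the algorithm reaches the first bound of Theorem 1.

**Theorem 5.** *Suppose $s\to\infty$, $n/s\to\infty$ and $Nb^2/\log n\to\infty$. Then*
$$\inf_{\mathcal M\ \mu\text{-GDP}}\mathrm{Risk}(\mathcal M)=\Big(1-\frac{\mu^2N^2}{2s\log(n/s)}\Big)_++o(1).$$
*The same holds if the infimum is restricted to procedures with $\mathrm{FDR}\le\alpha$.*

### 3.5 Computation

Direct evaluation of $r_y$ takes exponential time. We choose $f$ so that this is almost never needed. The choice adapts the spectral certificate for fourth moments of Barak et al. (2012). As in Hopkins et al. (2022), the value of a convex program serves as a score of low sensitivity.

For an ordered tuple $q=(j_1,j_2,j_3,j_4)$ of distinct records, define $V_q\in\mathbb R^{\mathcal C}$ by
$$V_{qi}=(X_{j_1i}-X_{j_2i})(X_{j_3i}-X_{j_4i}).$$
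Put $\Lambda=256(nN^2+N^4\log N)$ and
$$f^*(D)=\min\Big\{\sum_ja_j:\ a_j,\beta_q\in[0,1],\ \ \beta_q\ge1-\sum_{j\in q}a_j,\ \ \sum_q\beta_qV_qV_q^\top\preceq\Lambda I\Big\}.$$
The feasible set contains the box $a_j\in[1/2,1]$, $\beta_q\in[0,N^{-2}]$. The ellipsoid method (Grötschel et al., 1988) therefore computes a deterministic value $\widehat f\in[f^*,f^*+1]$ in polynomial time. We take $f=(\widehat f-1)_+/2$.

**Theorem 6.** *There is a constant $C_0$, depending only on the fixed constants of Section 3.3, with the following property. If*
$$(Nw^2)^2\ge C_0(n/N^2+\log N)\log n,\tag{7}$$
*then Theorems 3 and 4 hold with this $f$. Moreover, for large $N$, Algorithm 1 can be run exactly in expected time polynomial in $n$ and $N$, on every dataset.*

Here real arithmetic, elementary functions, and uniform and normal draws have unit cost. For $n\le N^2$, condition (7) allows $w$ of order $\sqrt{\log N/N}$.

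## 4 An Illustration

**Example 1.** Fix $1<k_1<2$, $k_2>k_1$ and $\eta>0$. In the sign model, let $s=\lceil N^{k_1}\rceil$, $n=\lceil N^{k_2}\rceil$ and
$$\sqrt N\,b=(1+\eta)\sqrt{2\log n}+\sqrt{2\log s}.$$
Up to $\eta$, this is the threshold for exact recovery *without privacy* in the Gaussian sequence model (Butucea et al., 2018).

We have $b^2N^2/\{s\log(n/s)\}=O(N/s)\to0$. By Theorem 1, every marginal $\mu$-GDP procedure has risk at least $1-o(1)$. Asymptotically, none does better than rejecting nothing.

Now run Algorithm 1 with $m=s$ and
$$\frac{6\rho}{1-\rho}=\frac{\eta^2}{32},\qquad w=\frac\eta8\sqrt{\frac{2\log n}N},\qquad\tau=\Big(1+\frac\eta2\Big)\sqrt{\frac{2\log n}N}.$$
Condition (4) holds for large $N$. By Hoeffding's inequality, the probability that some null has $\bar x_i>\tau-2w$ or some non-null has $\bar x_i<\tau+2w$ is at most $n^{1-(1+\eta/4)^2}+n^{-\eta^2/16}$. Theorem 4 then gives $\mathbb P(\widehat S=S)\to1$.

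If $k_2\le2$, we may instead take $b=C\sqrt{\log N/N}$ for a large constant $C$, with $w=b/6$ and $\tau=3w$. Both conclusions hold for the same reasons. Condition (7) is also satisfied, so the separation is achieved in expected polynomial time.

## 5 Discussion

For barely detectable signals, reducing the data to $p$-values lowers the number of discoveries possible under GDP from about $N^2$ to about $N$. No choice of transformation, noise or peeling rule can recover this loss.

The result has several limitations. The constants are large, and Algorithm 1 is not proposed for practical use. Its power guarantee needs independent columns and at most $K$ borderline statistics, where $K$ is of order $N/\log n$ in Example 1. The lower bound of Steinke and Ullman (2017) indicates that some separation of this kind is needed. The gap is also specific to the privacy notion: under $(\varepsilon,\delta)$-privacy with polynomially small $\delta$, propose-test-release can output any number of well-separated discoveries from the $p$-values alone.

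Two questions remain open. One is the exact risk when $Nb^2/\log n$ stays bounded and $s\log(n/s)$ is of order $N^2$. The other is whether polynomial time suffices at that signal strength when $n$ is much larger than $N^2$.

## Appendix

### A Proof of Theorem 1

Let $t=N$ for the first claim and $t=bN$ for the second. In both cases $t\to\infty$. Fix $\eta\in(0,1)$ and put $k=(1+\eta)\mu^2t^2/\{2\log(n/s)\}$.

Draw $S$ uniformly among the subsets of $[n]$ of size $s$. Independently, draw a matrix $D_0$ of uniform signs. Form $D$ by overwriting each entry in the columns $S$ with $+1$, independently with probability $b$. Given $S$, the dataset $D$ follows the sign model with $\theta=b\mathbf 1_S$.

Let $E_S=\{y\subseteq[n]:|y\cap S|\ge\max(k,\eta|y|)\}$. For fixed $y$ and $l=\lceil\max(k,\eta|y|)\rceil$, a union bound gives, for large $N$,
$$\mathbb P(y\in E_S)\le\binom{|y|}l\Big(\frac sn\Big)^l\le\Big(\frac{es}{\eta n}\Big)^k=:p_0.$$
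Since $\mathcal M(D_0)$ is independent of $S$, we have $\mathbb P\{\mathcal M(D_0)\in E_S\}\le p_0$. Also $\log(1/p_0)=(1+\eta+o(1))\mu^2t^2/2$. Hence $\Phi^{-1}(p_0)=-(\sqrt{1+\eta}+o(1))\mu t$, and $g_{\mu t}(p_0)\to0$.

For the first claim, $D$ and $D_0$ differ in at most $t=N$ records.

For the second claim, the number of changed entries in a column of $S$ is $\mathrm{Bin}(N,b/2)$. By Chernoff's bound, all these numbers are at most $bN$, except with probability at most $se^{-bN/6}=o(1)$. On that event, permute each column so that its changed positions come first, using the same permutation in $D$ and $D_0$. The permuted datasets differ in at most $t$ records. The output distributions are unchanged because $\mathcal M$ is marginal.

In both cases, apply Lemma 1(3) conditionally on $(S,D_0,D)$ and then Jensen's inequality. This gives
$$\mathbb P\{\mathcal M(D)\in E_S\}\le g_{\mu t}(p_0)+o(1)=o(1).$$
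If $y\notin E_S$, then either its false negative proportion exceeds $1-k/s$ or its false discovery proportion exceeds $1-\eta$. The risk is therefore at least $(1-k/s-\eta)_+-o(1)$. Letting $\eta\downarrow0$ proves both claims. ∎

### B Proof of Theorem 2

*Constants.* Choose $\nu\in(\kappa/\mu,\sqrt\kappa)$ and set
$$h=\frac{\kappa-\nu^2}4,\qquad\lambda=\kappa-2h,\qquad\epsilon=\frac{\mu-\kappa/\nu}4.$$
Then $\lambda>\nu^2$ and $\kappa/\lambda\le2$. The function $\Phi(-\nu x)e^{\lambda x^2/2}$ is positive, continuous and tends to infinity, so its infimum on $[0,\infty)$ is positive. We can therefore choose $T_0$ so that, for all $T\ge T_0$ and $x\ge0$,
$$2e^{-\epsilon T/2}e^{-\lambda x^2/2}\le\Phi(-\nu x),\qquad2\kappa e^{-\epsilon T/2}\sqrt{\pi/(2\lambda)}\le\epsilon.\tag{8}$$

*A tail bound.* Fix neighbors $D,D'$. For $z\in[0,1]$, put $d_y^z=(1-z)d_y(D)+zd_y(D')$, and let $P_z$ be the distribution (2) with these scores. Define $\xi_y=d_y^z-T$ if $T<d_y^z<T+L$, and $\xi_y=0$ otherwise.

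Since $d_y(D)\le d_y^z+1$, condition (3) shows that at most $e^{hv^2}$ outputs have $0<\xi_y\le v$, for every $v\ge0$. The normalizing constant is at least $W(\perp)=e^{-\epsilon T/2}$. Thus, for $x\ge0$,
$$\begin{aligned}P_z(\xi>x)&\le e^{-\epsilon T/2}\sum_{y:\,\xi_y>x}\int_{\xi_y}^\infty\kappa ve^{-\kappa v^2/2}\,dv\\&\le e^{-\epsilon T/2}\int_x^\infty\kappa ve^{-\lambda v^2/2}\,dv\le2e^{-\epsilon T/2}e^{-\lambda x^2/2}.\end{aligned}$$
By (8), $P_z(\xi>x)\le\Phi(-\nu x)$ and $\kappa\mathbb E_z\xi\le\epsilon$.

*A differential inequality.* Let $E$ be a nonempty proper subset of the outputs, and put $p=p(z)=P_z(E)\in(0,1)$. For all but finitely many $z$, the derivatives $\dot\psi_y=\frac d{dz}\psi(d_y^z)$ exist and satisfy $|\dot\psi_y|\le\epsilon+\kappa\xi_y$. Differentiation gives $p'=-\mathrm{Cov}_z(\mathbf 1_E,\dot\psi)$, so
$$|p'|\le\mathbb E_z(\mathbf 1_E|\dot\psi|)+p\,\mathbb E_z|\dot\psi|.\tag{9}$$

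Let $\mathcal I(p)=\phi(\Phi^{-1}(p))$. We claim that $|p'|\le\mu\mathcal I(p)$. Neither side changes when $E$ is replaced by its complement, so assume $p\le1/2$. Concavity of $\mathcal I$ gives $\mathcal I(p)\ge2\phi(0)p\ge3p/4$. Moreover,
$$\mathbb E_z(\mathbf 1_E\xi)\le\int_0^\infty\min\{p,\Phi(-\nu x)\}\,dx=\mathcal I(p)/\nu.$$
Substituting into (9),
$$|p'|\le3\epsilon p+\frac\kappa\nu\mathcal I(p)\le\Big(4\epsilon+\frac\kappa\nu\Big)\mathcal I(p)=\mu\mathcal I(p).$$
Hence $\Phi^{-1}(p(z))$ is $\mu$-Lipschitz in $z$. Comparing $z=0$ with $z=1$ gives (1). ∎

### C Proof of Lemma 2

*Part 2.* If $e_y\le u$, then $\sigma_i^y(\bar x_i-\tau)\ge w-2u/N=0.99w$ for every $i\in\mathcal C$. Both assertions follow.

*Part 1.* Each mean has sensitivity $2/N$, so $e_y$ has sensitivity at most $1$. Suppose $D$ and $D'$ differ in record $j$, and $J$ is a witness for $y$ on $D$. Then $J\cup\{j\}$ is a witness on $D'$, because $D_{-J'}=D'_{-J'}$ whenever $j\in J'$. Thus $r_y$, and hence $d_y$, has sensitivity at most $1$.

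Now fix $0\le x\le L$. If $T+1+x\le u$, part 2 shows that at most one output is counted in (3). Otherwise $x\ge u/2$ for large $N$, and every counted output satisfies
$$r_y\le x+25u\le\min(\rho N,51x).$$
Take a smallest witness $J$ and put $J'=J$ in (5). This places $y$ within Hamming distance $\gamma(51x)^2$ of $R(D_{-J})$. A Hamming ball of that radius has size at most
$$(n+1)^{\gamma(51x)^2}\le e^{hx^2/2}.\tag{10}$$
There are at most $2^N$ choices of $J$. For large $N$ we have $2^N\le e^{hx^2/2}$, since $x\ge u/2$ and $u^2/N\to\infty$. This proves (3).

*Part 3.* Put $x_J=\max(u/2,|J|-25u)$, so that $|J|\le51x_J$. For $y\subseteq\mathcal C$, define
$$\overline W(y)=e^{-\epsilon T}\Big[e^{-\kappa L^2/2}\mathbf 1\{y\in\mathcal Y\}+\sum_{|J|\le\rho N}e^{-\kappa x_J^2/2}\,\mathbf 1\big\{|y\triangle R(D_{-J})|\le\gamma|J|^2\big\}\Big].\tag{11}$$

We claim that $W(y)\le\overline W(y)$ for every $y\in\mathcal Y$ with $d_y>u$. If $d_y\ge T+L$, the first term of (11) equals $W(y)$. Otherwise a smallest witness $J$ has $|J|\le d_y+24u\le\rho N$ and $d_y-T\ge x_J$, so the term for this $J$ is at least $W(y)$.

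Using $|\mathcal Y|\le(en/m)^m\le e^{cN^2}$, inequality (10) and $h\le\kappa/4$, we obtain
$$\frac{\sum_y\overline W(y)}{W(\perp)}\le e^{cN^2-\kappa L^2/2}+2^Ne^{-\kappa u^2/16}\le5^{-N}\tag{12}$$
for large $N$. The last step uses $L/N\to\rho$, $\kappa\rho^2/2>c$ and $u^2/N\to\infty$. ∎

### D Proof of Theorem 3

In one selection of Step 1, each log weight has sensitivity at most $\epsilon_0$. Interpolate the log weights linearly between two neighbors. As in (9), we get $|p'|\le2\epsilon_0p\le3\epsilon_0\mathcal I(p)$ for $p\le1/2$. Each selection is therefore $3\epsilon_0$-GDP.

Each noisy mean is $\epsilon_0$-GDP by Lemma 1(1). Since $10K\epsilon_0^2\le\mu_1^2$, Step 1 is $\mu_1$-GDP, including the release of $\mathcal C$.

For every fixed $\mathcal C$, Step 2 is $\mu_2$-GDP by Lemma 2 and Theorem 2, because $T\to\infty$. Adaptive composition completes the proof. ∎

### E Proof of Theorem 4

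*Part 1.* The noises $Z_i$ have standard deviation $w/(3\log n)$. All of them are smaller than $w$ in absolute value, except with probability at most $2ne^{-4.5\log^2n}\le1/n$. By Lemma 2, Step 2 returns $R(D)$ or $\perp$, except with probability at most $5^{-N}$. So on every dataset,
$$\mathbb P\big(\widehat S\subseteq\{i:\bar x_i>\tau-w\}\big)\ge1-1/n-5^{-N}.\tag{13}$$
By Hoeffding's inequality and a union bound, some null has $\bar x_i>\tau-w$ with probability at most $ne^{-N(\tau-w)^2/2}\le\alpha/2$. The claim follows once $1/n+5^{-N}\le\alpha/2$.

*Part 2.* We first bound the effect of deleting records. For $t=|J|\le\rho N$, let
$$F(J)=\#\{i\in[n]:|\bar x_i(D_{-J})-\bar x_i(D)|\ge w\}.$$
Deleting $t$ records moves a mean by at most $2t/N$, so $F(J)=0$ when $t<Nw/2=100u$.

For larger $t$, the difference of means is a linear combination of the entries of column $i$. Its coefficients sum to zero, and their squares sum to $t/\{N(N-t)\}\le\rho/\{(1-\rho)N\}$. By Hoeffding's inequality and (4), column $i$ is counted in $F(J)$ with probability at most $2n^{-3}\le n^{-2}$. Independence of the columns gives
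$$\mathbb P\{F(J)\ge k\}\le\binom nkn^{-2k}\le n^{-k}$$
for integers $k\ge1$. Hence $\mathbb P\{F(J)>\gamma t^2\}\le n^{-\gamma(100u)^2}\le e^{-hu^2}$. With probability at least $1-2^Ne^{-hu^2}=1-o(1)$, we therefore have
$$F(J)\le\gamma|J|^2\quad\text{for all }|J|\le\rho N.\tag{14}$$

Fix a dataset satisfying (14) and the two conditions of the theorem. Call $i$ *close* if $|\bar x_i-\tau|<w$ and *distant* if $|\bar x_i-\tau|\ge2w$. While a close index remains, a round of Step 1 selects a distant index with probability at most $ne^{-\epsilon_0Nw/2}=n^{-2}$. With probability at least $1-1/n$, this never happens. In that case no close index survives Step 1, since a survivor together with the $K$ selected indices would give $K+1$ indices that are not distant.

It follows that $y=R(D)$ belongs to $\mathcal Y$ and has $e_y=0$. Every index in $y\triangle R(D_{-J})$ is counted by $F(J)$, so (14) makes the empty set a witness. Thus $d_y=0$ and $W(y)=1$. By Lemma 2, all other outputs have total weight at most $2e^{-\epsilon T/2}=o(1)$, so Step 2 returns $R(D)$ with probability $1-o(1)$.

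Finally, a peeled index with $\bar x_i\ge\tau+w$ is rejected when $|Z_i|<w$. This proves the first inclusion, and (13) gives the second. ∎

### F Proof of Theorem 5

The lower bound is Theorem 1. For the upper bound, fix $0<c'<c<\mu^2/2$ and choose $\rho<1$ with $c<\rho^2\mu^2/2$. Write $\ell=\log(n/s)$ and $\omega=\min\{1,c'N^2/(s\ell)\}$. Since $b\le1$, we have $\log n=o(N)$, and hence $\omega s\to\infty$.

Independently of the data, choose $n'=\lceil\omega n\rceil$ columns uniformly at random. Run Algorithm 1 on these columns with
$$w=\min\{b/6,(\log n/N)^{1/4}\},\qquad\tau=3w,\qquad m=\big\lceil\sqrt{c/c'}\,\omega s\big\rceil.$$
Then $w\to0$ and $Nw^2/\log n\to\infty$. Also $\log(en'/m)=\ell+O(1)$, so
$$m\log(en'/m)\le(\sqrt{cc'}+o(1))N^2.$$
Thus (4) holds for large $N$, with $n'$ in place of $n$. By Theorems 3 and 4(1), the procedure is $\mu$-GDP and has $\mathrm{FDR}\le\alpha$.

The number of retained non-nulls is hypergeometric. By Chebyshev's inequality it equals $(1+o_P(1))\omega s$, so it is at most $m$ with probability tending to one. By Hoeffding's inequality, $\max_i|\bar x_i-\theta_i|<w$ with probability tending to one. On that event, nulls have $\bar x_i<\tau-2w$ and non-nulls have $\bar x_i>\tau+2w$.

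Theorem 4(2) now shows that, with probability $1-o(1)$ uniformly over $\Theta(s,b)$, the procedure rejects exactly the retained non-nulls. Its risk is $1-\omega+o(1)$. Let $c'\uparrow\mu^2/2$. ∎

### G Proof of Theorem 6

*Step 1: sensitivity.* Suppose $D'$ differs from $D$ in record $j$. Take an optimal solution for $D$, set $a_j=1$, and set $\beta_q=0$ for all $q$ containing $j$. The result is feasible for $D'$, so $f^*$ has sensitivity at most $1$. Hence $\widehat f$ has sensitivity at most $2$, and $f$ has sensitivity at most $1$. The proofs of Theorems 3 and 4(1) apply unchanged. Note also that $f^*\le2f+1$, and that $f=0$ whenever $f^*=0$.

*Step 2: $f=0$ with high probability.* Suppose the columns of $D$ are independent, and let $v_i=(V_{qi})_q$ for $i\in[n]$. These vectors are independent, have dimension at most $N^4$, and satisfy $\|v_i\|^2\le16N^4$.

Fix $i$ and write $Y_j=X_{ji}-\theta_i$. The $Y_j$ are independent and centered, with variance at most $1$. For a unit vector $z$, expanding $V_{qi}$ writes $\langle z,v_i\rangle$ as a sum of four forms $\sum_{j\ne j'}G_{jj'}Y_jY_{j'}$. By Cauchy–Schwarz, each form has $\sum G_{jj'}^2\le N^2$, so its second moment is at most $2N^2$. Therefore $\mathbb Ev_iv_i^\top\preceq32N^2I$.

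We use the matrix Chernoff bound (Tropp, 2012). Let $M_i$ be independent positive semidefinite $k\times k$ matrices with $\|M_i\|\le M$ and $\|\sum_i\mathbb EM_i\|\le M'$. Then
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge x\Big)\le k(eM'/x)^{x/M}\qquad\text{for }x\ge eM'.$$
Take $M=16N^4$, $M'=32nN^2$ and $x=\Lambda$. Since $eM'/\Lambda\le e/8<1/e$, we get $\|\sum_iv_iv_i^\top\|\le\Lambda$ with probability at least $1-N^{-12}$.

On this event, $\|\sum_qV_qV_q^\top\|\le\Lambda$ for every set of columns $\mathcal C$. So $a=0$, $\beta=1$ is feasible and $f=0$. The proof of Theorem 4(2) then applies.

*Step 3: if $\max(e_y,f)\le u$, then $r_y\le24u$.* This step holds for every dataset. We have $f^*\le3u$ for large $N$. Take an optimal solution and put $J_0=\{j:a_j>1/8\}$, so that $|J_0|\le24u$. Tuples disjoint from $J_0$ have $\beta_q\ge1/2$. Hence every vector $z$ supported on such tuples satisfies
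$$\sum_{i\in\mathcal C}\langle z,v_i\rangle^2\le2\Lambda\|z\|^2.\tag{15}$$

We show that $J_0$ is a witness. Let $J\supseteq J_0$ with $|J|\le\rho N$, and put $A=J\setminus J_0$ and $B=[N]\setminus J$. Consider $i\in y\triangle R(D_{-J})$. By Lemma 2(2), deleting $J$ moves $\bar x_i$ by at least $0.99w$. Deleting $J_0$ moves it by at most $48u/N=0.24w$. Therefore
$$U_i:=\sum_{j\in A,\,j'\in B}(X_{ji}-X_{j'i})=|B|(|A|+|B|)\{\bar x_i(D_{-J_0})-\bar x_i(D_{-J})\}$$
satisfies $|U_i|\ge(1-\rho)^2N^2w/2$.

Let $z$ be the indicator of the tuples in $A\times B\times A\times B$ with distinct entries, so that $\|z\|^2\le|J|^2N^2$. In the expansion of $U_i^2$, at most $2N^3$ terms have a repeated index, and each is at most $4$ in absolute value. Since $Nw^2\to\infty$, for large $N$ we have
$$\langle z,v_i\rangle\ge U_i^2-8N^3\ge(1-\rho)^4N^4w^2/8.$$
Inserting this in (15) gives
$$|y\triangle R(D_{-J})|\le\frac{2^{15}(n/N^2+\log N)}{(1-\rho)^8(Nw^2)^2}\,|J|^2\le\gamma|J|^2,$$
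provided $C_0$ in (7) is large enough. So $J_0$ is a witness.

*Step 4: exact sampling.* By Step 3 and Lemma 2(2), an output $y\in\mathcal Y$ has $d_y\le u$ exactly when $y=R(D)$ and $\max(e_y,f)\le u$. In that case $d_y=\max(e_y,f)$. We can thus find this output, if it exists, and compute its weight in polynomial time. Call this output and $\perp$ the *near* outputs.

Use rejection sampling with a proposal measure made of two parts: the weights $W$ on the near outputs, and the measure $\overline W$ in (11). Always accept a draw from the first part. Accept a draw $y$ from the second part with probability $W(y)/\overline W(y)$ if $y\in\mathcal Y$ and $d_y>u$, and reject it otherwise. Appendix C shows that this ratio is at most $1$. The accepted output has exactly the distribution (2).

The proposal can be sampled in polynomial time. Indeed, $\overline W$ is a sum of uniform measures on $\mathcal Y$ and on Hamming balls, and the mass of the term for $J$ depends only on $|J|$.

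By (12), a trial uses the second part with probability at most $5^{-N}$. Only then must $r_y$ and $\overline W(y)$ be evaluated, which takes time $4^N\mathrm{poly}(n,N)$ by enumerating pairs of subsets of $[N]$. Each trial therefore has polynomial expected cost, and the expected number of trials is at most $2$. Step 1 of Algorithm 1 also takes polynomial time. ∎
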